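# The absolute value makes the width and depth limits of feedforward networks commute

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a feedforward network with a fixed Leaky ReLU activation can stay close to its infinite-width limit at every depth. We show that it can when the slope is $\alpha=-1$ and the initial weights are Haar orthogonal. At width $m$, the normalized neural tangent kernel then has mean squared error $O(1/m)$, with an absolute constant, for all depths and inputs. With the output scaled by the depth, gradient descent follows its infinite-width dynamics and reaches zero loss at a width that does not grow with the depth. Consequently, the width and depth limits commute, both at initialization and during training. Among nonlinear Leaky ReLUs and rotation invariant weight distributions with a finite logarithmic second moment, no other choice gives a depth-uniform kernel approximation.

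## 1 INTRODUCTION

Much of the theory of deep networks replaces a network by its infinite-width limit. The replacement is usually justified at a fixed depth, and the resulting formulas are then studied at large depth. Such conclusions may fail for a network whose depth $L$ exceeds its width $m$. Hayou (2024) formalized the problem of identifying the architectures and quantities for which the order of the two limits is irrelevant. This paper solves that problem for the tangent kernel of feedforward Leaky ReLU networks with rotation invariant weights.

Two lines of work frame the question. The first studies finite-width errors in the neural tangent kernel (NTK) of Jacot et al. (2018). Arora et al. (2019) and Buchanan et al. (2021) proved concentration for ReLU networks whose width is polynomially large in the depth. Terjék and González-Sánchez (2025) treated all Leaky ReLUs and found the absolute value to be the best case, but their widths also grow with the depth. For Gaussian ReLU networks such growth is necessary: Hanin and Nica (2020a) showed that the relative fluctuations of the NTK are exponential in $L/m$.

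The second line seeks depth-uniform behavior. Hayou and Yang (2023) proved that the limits commute at initialization for residual networks with small residual branches. Zhang and Hayou (2026) proved commutativity during training for linear residual networks, and Chizat (2025) obtained joint limits for nonlinear ones with small branches. Without skip connections, Hu et al. (2020) trained orthogonally initialized linear networks at a depth-independent width. For orthogonal networks with tanh-like activations, Day et al. (2023) and Guillen and Gerken (2026) found that coefficients of the $1/m$ expansion stabilize with depth.

In these positive results the deep layers are linear, nearly linear, or close to the identity. A fixed Leaky ReLU is equally nonlinear at every signal scale, so none of these mechanisms applies to it.

Our starting point is the work of Guo, Li and Lerman (2024). They showed that the jump in the derivative of a Leaky ReLU governs their convergence bound, which is best at $\alpha=-1$. In their analysis two inputs approach each other through the neurons on which their signs disagree, and the separation decays only like $1/l$ at layer $l$. For the absolute value with orthogonal weights, these neurons also turn out to be the only source of fluctuation. The noise per layer therefore decays together with the separation, fast enough to remove the depth from the error.

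We make three contributions.

1. We prove concentration of the NTK at the optimal rate $m^{-1/2}$, uniformly in the depth.
2. We bound the distance between gradient descent and its infinite-width dynamics, uniformly in the depth and the number of steps.
3. We show that concentration fails for every other nonlinear slope and every other rotation invariant initialization satisfying a mild moment condition.

We describe the model in §2 and state the results in §3. The key lemmas appear in §4, the limitations in §5, and the remaining proofs in the appendix.

## 2 PROBLEM SETUP

Inputs are unit vectors in $\mathbb R^d$, padded with zeros to lie in $\mathbb R^m$, where $m\ge\max\{d,8\}$. Let $\sigma_\alpha(z)=z$ for $z\ge0$ and $\sigma_\alpha(z)=\alpha z$ for $z<0$, with the convention $\sigma_\alpha'(0)=1$. The network is

$$h_0=x,\qquad z_l=W_lh_{l-1},\qquad h_l=\sigma_\alpha(z_l)\quad(1\le l\le L),\qquad g(x;W)=\langle v,h_L\rangle .$$

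Except in Theorem 3.4, we take $\alpha=-1$ and use the following initialization.

> **Algorithm 1 (Orthogonal initialization).** Independently draw $W_1^{(0)},\dots,W_L^{(0)}$ from the Haar measure on $O(m)$, and $v\sim N(0,I_m)$. The vector $v$ is not trained.

The normalized NTK at initialization is

$$K_{m,L}(x,x')=\frac1{mL}\sum_{l=1}^L\langle\nabla_{W_l}g(x),\nabla_{W_l}g(x')\rangle .$$

Let $\theta_l$ be the angle between $h_l(x)$ and $h_l(x')$ at initialization. Both vectors have norm one, so their distance is $\delta_l=2\sin(\theta_l/2)$. The infinite-width counterparts (Cho and Saul, 2009; Jacot et al., 2018) are given by $\bar\theta_0=\theta_0$, $\bar\delta_l=2\sin(\bar\theta_l/2)$ and

$$\cos\bar\theta_{l+1}=\cos\bar\theta_l+\frac2\pi(\sin\bar\theta_l-\bar\theta_l\cos\bar\theta_l),\qquad
\bar K_L(x,x')=\frac1L\sum_{l=0}^{L-1}\cos\bar\theta_l\prod_{k=l}^{L-1}\Big(1-\frac{2\bar\theta_k}\pi\Big).$$

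For training we use data $(x_i,y_i)_{i=1}^n$ with $n\ge2$ and $|y_i|\le1$. The network is even in $x$, so the separation assumption must also exclude antipodal pairs.

**Assumption 2.1.** There is $\gamma>0$ such that $\|x_i\pm x_j\|\ge\gamma$ for all $i\ne j$ and both signs.

The trained model is

$$f(x;W)=L\,\big(g(x;W)-\beta(x)\big).$$

We allow two fixed offsets. One is the ordinary output bias $\beta=\frac1n\sum_ig(x_i;W^{(0)})$. The other is $\beta(x)=g(x;W^{(0)})$, which makes the initial output zero. The factor $L$ is the scale at which the initial outputs on distinct inputs differ by order one (Corollary 3.3).

> **Algorithm 2 (Gradient descent).** With $\mathcal L(W)=\frac12\sum_i(f(x_i;W)-y_i)^2$ and $0<\eta\le1/n$, iterate
> $$W^{(t+1)}=W^{(t)}-\frac{\eta}{mL^3}\nabla_W\mathcal L(W^{(t)}).$$

Orthogonality is not enforced during training. Write $f_t=f(\cdot\,;W^{(t)})$. The infinite-width dynamics are

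$$\bar f_0=f_0,\qquad \bar f_{t+1}(x)=\bar f_t(x)-\eta\sum_i\bar K_L(x,x_i)\,(\bar f_t(x_i)-y_i).\tag{1}$$

Throughout, $c$ and $C$ are positive absolute constants whose values may change.

## 3 MAIN RESULTS

The first theorem concerns initialization and the second concerns training. Neither assumes a relation between $m$ and $L$.

**Theorem 3.1.** *For every $L\ge1$ and all unit inputs $x,x'$,*

$$\mathbb E\big(K_{m,L}(x,x')-\bar K_L(x,x')\big)^2\le\frac Cm,\qquad \mathbb E\big(L\delta_L-L\bar\delta_L\big)^2\le\frac Cm .$$

The rate for the kernel is optimal, because $K_{m,L}(x,x)=\|v\|^2/m$ has variance $2/m$.

**Theorem 3.2.** *Under Assumption 2.1, the least eigenvalue $\lambda$ of $(\bar K_L(x_i,x_j))_{i,j}$ satisfies*

$$\lambda\ge \frac{c\min\{1,L\gamma\}}{\sqrt{\log(2n)}}.\tag{2}$$

*There is an absolute constant $C_0$ with the following property. Let $p\in(0,1)$, let $x$ be a unit input, and suppose that*

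$$\varepsilon:=C_0\Big(\frac n{\lambda p}\Big)^3\frac{\log m}{m^{1/10}}\le1 .$$

*Then, with probability at least $1-p$, for all $t\ge0$,*

$$\mathcal L(W^{(t)})\le(1-\eta\lambda/2)^{2t}\mathcal L(W^{(0)}),\qquad |f_t(x)-\bar f_t(x)|\le\varepsilon .$$

Thus a single width, polynomial in $n$, $1/\gamma$ and $1/p$, works at every depth. Once $L\ge1/\gamma$, the width and the convergence rate are also independent of $\gamma$. For comparison, Guo et al. (2024) require a width of order $n^5L^{15}/\gamma^4$, up to logarithms. Their initialization and output scale differ from ours, and their dependence on $n$ is better.

**Corollary 3.3 (Commutativity).** *Let $\min\{m,L\}\to\infty$ in any manner.*

*(a) Let the inputs possibly depend on $L$, with $\theta_0\le\pi/2$ and $2L\delta_0/(3\pi)\to u\in[0,\infty]$. Then, in $L^2$,*

$$K_{m,L}(x,x')\longrightarrow\frac14\Big(1+\frac1{1+u}+\frac1{(1+u)^2}+\frac1{(1+u)^3}\Big).$$

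*For fixed $x\ne\pm x'$, the limit is $1/4$ and $L\delta_L\to3\pi/2$.*

*(b) Fix data satisfying Assumption 2.1, a test input $x\notin\{\pm x_i\}$, and $\eta$ and $t$. Then $f_t(x)$ converges in distribution to the solution of (1) with kernel $\frac14+\frac34\mathbf 1\{x=x'\}$. For the output bias, its initial values are $\frac{3\pi}{\sqrt8}(Z_x-\frac1n\sum_iZ_{x_i})$, with independent standard Gaussians $Z_x$. For the other offset they are zero, and the convergence is in probability. The same holds at each training input.*

The next theorem shows that both the slope and the initialization are forced.

**Theorem 3.4.** *Fix $m$, $\alpha\in\mathbb R$ and a unit input $x$. Let the $W_l$ be independent copies of a matrix $W$ whose law is invariant under left and right multiplication by orthogonal matrices, with $\mathbb E\log^2\|We_1\|<\infty$. Unless $|\alpha|=1$ and $W$ is a constant multiple of a Haar matrix, every positive sequence $(c_L)$ satisfies*

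$$\lim_{L\to\infty}\mathbb P\big(c_L/2\le K_{m,L}(x,x)\le2c_L\big)=0 .$$

The case $\alpha=1$ is a linear network. Hence the absolute value with orthogonal weights is the only nonlinear member of this family whose kernel concentrates at all depths, even if arbitrary renormalization is allowed.

## 4 IDEAS OF PROOFS

We state the three key lemmas and deduce Theorem 3.1 in §4.1. In §4.2 we separate the new ingredients from the borrowed ones.

### 4.1 Proof Sketch

Replacing $x'$ by $-x'$ changes neither kernel, nor $\delta_l$ or $\bar\delta_l$ for $l\ge1$. We may therefore assume $\theta_0\le\pi/2$. Later angles are at most $\pi/2$ because hidden vectors are nonnegative. The case $\theta_0=0$ is immediate, so we assume $\theta_0>0$.

For $\delta=2\sin(\theta/2)\in[0,\sqrt2]$, define $\Phi(\delta)\ge0$ by

$$\Phi(\delta)^2=\delta^2-\frac4\pi(\sin\theta-\theta\cos\theta).$$

Then $\bar\delta_{l+1}=\Phi(\bar\delta_l)$.

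**Lemma 4.1 (One layer).** *Let $h,h'$ be unit vectors with angle $\theta\in(0,\pi/2]$ and distance $\delta$. Let $W$ be Haar, let $\delta_+=\||Wh|-|Wh'|\|$, and let $S,S'$ be the diagonal sign matrices of $Wh,Wh'$.*

*(i) Almost surely $0<\delta_+\le\delta$, and $\mathbb E\delta_+^2=\Phi(\delta)^2$.*

*(ii) $\mathbb E\big[(\delta_+-\Phi(\delta))^2\,\delta^2/\delta_+^2\big]\le C\delta^3/m$.*

*(iii) If $\|A\|\le1$ and $Y=\frac1m\operatorname{tr}(SWAW^\top S')$, then*

$$\Big|\mathbb EY-\Big(1-\frac{2\theta}\pi\Big)\frac{\operatorname{tr}A}m\Big|\le\frac{C\delta}m,\qquad \operatorname{Var}Y\le\frac{C\delta}m .$$

**Lemma 4.2 (Separation).** *For all $l\ge0$,*

$$\mathbb E\delta_l^3\le\frac C{(l+1)^3},\qquad \mathbb E(\delta_l-\bar\delta_l)^2\le\frac C{m(l+1)^2}.$$

*Proof of Theorem 3.1.* The second claim follows from Lemma 4.2. For the first, let $S_l$ be the sign matrix of $z_l$, and put

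$$B_l=S_LW_LS_{L-1}\cdots W_{l+1}S_l,\qquad b_l=B_l^\top v .$$

Each $B_l$ is orthogonal, and $\nabla_{W_l}g=b_lh_{l-1}^\top$. Using primes for the input $x'$, define

$$A_0=0,\qquad A_{l+1}=S_{l+1}W_{l+1}(A_l+\cos\theta_l\,I)W_{l+1}^\top S'_{l+1}.$$

Then $\|A_l\|\le l$ and $A_L=\sum_l\cos\theta_{l-1}B_lB_l'^\top$, so $K_{m,L}=v^\top A_Lv/(mL)$. Set $k_l=\operatorname{tr}A_l/m$. Given the weights, $K_{m,L}$ has mean $k_L/L$ and variance at most $2/m$.

We also have $\bar K_L=\bar k_L/L$, where $\bar k_0=0$ and $\bar k_{l+1}=(1-2\bar\theta_l/\pi)(\bar k_l+\cos\bar\theta_l)$. Condition on the first $l$ layers and apply Lemma 4.1(iii) to $(A_l+\cos\theta_lI)/(l+1)$. This gives

$$k_{l+1}-\bar k_{l+1}=(1-2\bar\theta_l/\pi)(k_l-\bar k_l)+r_l+\xi_{l+1},$$

where $(\xi_l)$ are martingale differences and

$$|r_l|\le C(l+1)\big(|\delta_l-\bar\delta_l|+\delta_l/m\big),\qquad \mathbb E\xi_{l+1}^2\le C(l+1)^2\,\mathbb E\delta_l/m .$$

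By Lemma 4.2, $\|r_l\|_{L^2}\le C/\sqrt m$ and $\mathbb E\xi_{l+1}^2\le C(l+1)/m$. The factors $1-2\bar\theta_l/\pi$ are deterministic and lie in $[0,1]$. Therefore

$$\|k_L-\bar k_L\|_{L^2}\le\frac{CL}{\sqrt m}+\Big(\sum_{l<L}\frac{C(l+1)}m\Big)^{1/2}\le\frac{CL}{\sqrt m}.\qquad\blacksquare$$

For training, use the coordinates $w=\sqrt{mL^3}\,(W-W^{(0)})$, with the Euclidean norm on all entries. Algorithm 2 becomes gradient descent in $w$ with step $\eta$. The gradient of the model, computed by backpropagation at $w$, is

$$\varphi(x;w)=\frac1{\sqrt{mL}}\big(b_lh_{l-1}^\top\big)_{l=1}^L .$$

In particular, $K_{m,L}(x,x')=\langle\varphi(x;0),\varphi(x';0)\rangle$.

**Lemma 4.3 (Gradient stability).** *Let $x$ be a unit input, $1\le R\le m^{3/10}/8$ and $q\in(0,1)$. With probability at least $1-q-C/m$,*

$$\sup_{\|w\|\le R}\|\varphi(x;w)-\varphi(x;0)\|\le C\big(\sqrt{R/q}+\log m\big)m^{-1/10}.$$

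Theorem 3.2 follows from Theorem 3.1 and Lemma 4.3 by induction on the training steps (§A.6).

### 4.2 Discussion of Innovation

The norm preservation of orthogonal absolute value layers is known from the study of Lipschitz networks (Anil et al., 2019). The isolation of neurons with disagreeing signs and the $1/l$ separation scale follow Guo et al. (2024). Buchanan et al. (2021) used martingales to study the angles. The value $1/4$ in the width-first limit is also known (Huang et al., 2020; Terjék and González-Sánchez, 2025).

Two steps are new. First, the variance bounds of Lemma 4.1 vanish with the angle and remain valid when $\delta\ll1/m$. In that range a typical layer has no disagreeing neuron, so its effect is far from its mean in relative terms. Concentration comes from averaging over many layers, which we capture by following $1/\delta_l$.

Second, Lemma 4.3 has no union bound over layers, which would already cost a factor $\log L$. Each sign change inserts a reflection into an orthogonal product. Together these reflections move the backward vector only inside one subspace, and we bound its dimension by counting sign changes across the entire network.

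## 5 DISCUSSION

We showed that the absolute value with orthogonal initialization has a depth-uniform infinite-width limit, and that it is the only nonlinear choice in the family of Theorem 3.4 whose kernel does.

The results have three limitations. First, the width in Theorem 3.2 is a high power of $n$, and we do not claim that the rate $m^{-1/10}$ is optimal. Second, that theorem describes kernel dynamics under the output multiplier $L$. It says nothing about feature learning under smaller multipliers. Third, by Corollary 3.3, a very deep network of this kind shares label information beyond a constant only between inputs at distance $O(1/L)$. Commutativity therefore does not imply good generalization. The study is theoretical and reports no experiments.

# Appendix

## A Proofs

### A.1 Notation

Matrix norms are spectral unless indicated, and $\mathcal F_l$ is generated by the first $l$ initial weight matrices. We use three standard facts about a uniform unit vector $\omega\in\mathbb R^m$.

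- **(S1)** Any $k\le m-2$ coordinates have joint density at most $(m/2\pi)^{k/2}$. In particular, $\mathbb P(|\omega_1|\le s)\le s\sqrt m$. Two coordinates have density $p_m(u)=\frac{m-2}{2\pi}(1-\|u\|^2)_+^{(m-4)/2}$, with $\mathbb E\|u\|^2=2/m$ and $\mathbb E\|u\|^4\le8/m^2$.
- **(S2)** $\mathbb P(\langle\omega,e\rangle>r)\le \exp(-mr^2/2)$ for $\|e\|\le1$ and $r>0$.
- **(S3)** $\mathbb E\,\omega^\top A\omega=\operatorname{tr}A/m$ and $\operatorname{Var}(\omega^\top A\omega)\le2\|A\|^2/(m+2)$.

Put $a=2/(3\pi)$. The function $\mu(\delta)=1-\Phi(\delta)^2/\delta^2$ is smooth on $[0,\sqrt2]$, lies in $(0,1)$ for $\delta>0$, and equals $2a\delta+O(\delta^3)$. Hence

$$G(\delta)=\frac1{\Phi(\delta)}-\frac1\delta$$

extends to a smooth positive function on $[0,\sqrt2]$ with $G(0)=a$. It follows that

$$\Phi(\delta)\ge c\delta,\qquad c\delta^2\le\delta-\Phi(\delta)\le C\delta^2,\qquad c\,(\delta_0^{-1}+l)\le\bar\delta_l^{-1}\le C(\delta_0^{-1}+l).\tag{3}$$

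### A.2 Initialization: Proof of Lemma 4.1

Write $\Phi=\Phi(\delta)$. Let $P$ be the plane spanned by $h$ and $h'$. Let $\omega_j$ be the $j$th row of $W$, and $u_j$ its projection onto $P$. Then $\sum_j\|u_j\|^2=2$. The direction of $u_j$ is uniform in $P$ and independent of its length. Define

$$I_j=\mathbf 1\{\langle u_j,h\rangle\langle u_j,h'\rangle<0\},\qquad X_j=4|\langle u_j,h\rangle\langle u_j,h'\rangle|\,I_j,\qquad N=\sum_jI_j .$$

**Part 1: the mean.** We have $\delta_+^2=\delta^2-\sum_jX_j$ and $\mathbb EI_j=\theta/\pi$. Moreover,

$$\mathbb EX_j=\frac8{\pi m}\int_0^\theta\sin s\,\sin(\theta-s)\,ds=\frac4{\pi m}(\sin\theta-\theta\cos\theta).$$

This proves (i), except for $\delta_+>0$, which follows from Part 3.

**Part 2: pairs of rows.** Given $\omega_1$, the row $\omega_2$ is uniform on the unit sphere of $\omega_1^\perp$. Thus $u_2$ is distributed as $T^{1/2}\xi$, where $T=I-u_1u_1^\top$ acts on $P$ and $\xi$ has density $p_{m-1}$. Since $T^{-1}\succeq I$, the joint density of $(u_1,u_2)$ is at most

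$$p_m(u_1)(1-\|u_1\|^2)^{-1/2}p_{m-1}(u_2)=\frac{m-2}{m-3}\,p_{m-1}(u_1)p_{m-1}(u_2).$$

Let $F\ge0$ be positively homogeneous of degree $k\in\{0,2\}$ on $P$. Then $\int Fp_{m-1}=(m/(m-1))^{k/2}\int Fp_m$. Consequently $\mathbb EF(u_1)F(u_2)\le(1+C/m)(\mathbb EF(u_1))^2$, and

$$\operatorname{Var}\sum_jF(u_j)\le Cm\,\mathbb EF(u_1)^2 .$$

Apply this to $I_j$ and to $X_j\le\delta^2\|u_j\|^2I_j$. We obtain

$$\operatorname{Var}N\le Cm\delta,\qquad \mathbb E(\delta_+-\Phi)^2\le\frac{\operatorname{Var}(\delta_+^2)}{\Phi^2}\le\frac{C\delta^3}m.\tag{4}$$

**Part 3: large contractions.** We use the strong complement property from phase retrieval (Bandeira et al., 2014). Put $k=\lceil m/2\rceil\ge4$ and

$$Z=\min\{\|(We)_J\|:\ e\in P,\ \|e\|=1,\ J\subset[m],\ |J|=k\}.$$

We have

$$\delta_+^2=\sum_j\min\{\langle\omega_j,h-h'\rangle^2,\langle\omega_j,h+h'\rangle^2\}.$$

One of the two alternatives attains the minimum for at least $k$ indices, and $\|h+h'\|\ge\delta$. Hence $\delta_+\ge Z\delta$.

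Let $0<s\le1$. For fixed $e$ and $J$, (S1) and the volume of a $k$-dimensional ball give $\mathbb P(\|(We)_J\|\le2s)\le(5s)^k$. There are at most $4^k$ sets $J$, and the unit circle has an $s$-net of size at most $7/s$. Thus $\mathbb P(Z\le s)\le140(20s)^{k-1}$. Summing over dyadic intervals gives

$$\mathbb E\big[Z^{-2}\mathbf 1\{Z<1/40\}\big]\le C2^{-m/2}.$$

Multiplying $W$ on the right by a rotation of $P$ preserves both its law and the value of $Z$. Averaging over these rotations shows that $\mathbb E[N\mid Z]=m\theta/\pi$. Also $\delta_+=\delta$ when $N=0$, so (3) gives $(\delta_+-\Phi)^2\le C\delta^4+\delta^2N$.

The event $Z<1/40$ therefore contributes at most $Cm\delta^32^{-m/2}\le C\delta^3/m$ to (ii). On its complement, $\delta^2/\delta_+^2\le1600$ and (4) applies. This proves (ii).

**Part 4: the trace.** Let $\kappa$ be the trace of the compression of $A$ to $P^\perp$, divided by $m-2$. Then $|\kappa|\le1$ and $|\kappa-\operatorname{tr}A/m|\le4/m$. With $R_j=\omega_j^\top A\omega_j-\kappa$,

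$$mY=\operatorname{tr}A-2\kappa N-2\sum_jI_jR_j .$$

Given $U=(u_1,\dots,u_m)$, we can write $\omega_j=u_j+(1-\|u_j\|^2)^{1/2}\nu_j$, where $\nu_j$ is a uniform unit vector in $P^\perp$. By (S3),

$$|\mathbb E[R_j\mid U]|\le2\|u_j\|^2,\qquad \mathbb E[R_j^2\mid U]\le C(1/m+\|u_j\|^2).$$

The first bound gives $|\mathbb E\sum_jI_jR_j|\le4\theta/\pi$. The second bound and Cauchy–Schwarz give

$$\mathbb E\Big(\sum_jI_jR_j\Big)^2\le\mathbb E\Big[N\sum_j\mathbb E[R_j^2\mid U]\Big]\le C\,\mathbb EN\le Cm\delta .$$

Together with (4), this proves (iii). $\blacksquare$

### A.3 Separation: Proof of Lemma 4.2

Fix $c_1\in(0,1/4]$ such that $\Phi(\delta)\le\delta-c_1\delta^2$. By Lemma 4.1,

$$\mathbb E[\delta_{l+1}\mid\mathcal F_l]\le\Phi(\delta_l),\qquad \operatorname{Var}(\delta_{l+1}\mid\mathcal F_l)\le C\delta_l^3/m .$$

**Part 1: the third moment.** Put $M_l=\mathbb E\delta_l^3$. Since $\delta_{l+1}^3\le\delta_l^2\delta_{l+1}$, Jensen's inequality gives $M_{l+1}\le M_l-c_1M_l^{4/3}$. Hence $M_{l+1}^{-1/3}\ge M_l^{-1/3}+c_1/3$, which proves the first claim.

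**Part 2: the upper tail.** Let $s_l=2/(c_1(l+4))$. Then $s_0>\delta_0$ and $s_l-s_{l+1}\le c_1s_l^2$. For $\delta\le\sqrt2$,

$$\Phi(\delta)-s_{l+1}\le(\delta-s_l)\big(1-c_1(\delta+s_l)\big),\qquad 0\le1-c_1(\delta+s_l)\le\frac{l+2}{l+4}.$$

In particular $\bar\delta_l\le s_l$. Let $D_l=\mathbb E(\delta_l-s_l)_+^2$. The inequality $\mathbb EV_+^2\le(\mathbb EV)_+^2+\operatorname{Var}V$, applied conditionally, and Part 1 give

$$D_{l+1}\le\Big(\frac{l+2}{l+4}\Big)^2D_l+\frac C{m(l+1)^3}.$$

Multiply by $(l+3)^2(l+4)^2$ and telescope from $D_0=0$. This yields

$$D_l\le\frac C{m(l+1)^2}.\tag{5}$$

**Part 3: reciprocal distances.** Write $\Phi=\Phi(\delta_l)$. Then $\delta_{l+1}^{-1}=\delta_l^{-1}+G(\delta_l)+\zeta_{l+1}$, where

$$\zeta_{l+1}=\frac1{\delta_{l+1}}-\frac1\Phi=\frac{\Phi^2-\delta_{l+1}^2}{2\Phi^3}+\frac{(\delta_{l+1}-\Phi)^2(\delta_{l+1}+2\Phi)}{2\Phi^3\delta_{l+1}} .$$

The first term on the right has conditional mean zero. Lemma 4.1(ii) and (3) imply

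$$0\le\mathbb E[\zeta_{l+1}\mid\mathcal F_l]\le\frac Cm,\qquad \mathbb E[\zeta_{l+1}^2\mid\mathcal F_l]\le\frac C{m\delta_l}.$$

Set $Y_l=\delta_0^{-1}+l\ge c(l+1)$. Since $G$ is bounded, $\mathbb E\delta_l^{-1}\le CY_l$. Splitting $\sum_{k\le l}\zeta_k$ into its drift and martingale parts then bounds its $L^2$ norm by $CY_l/\sqrt m$.

Let $d_l=\|\delta_l-\bar\delta_l\|_{L^2}$ and $T_l=\sum_{k<l}d_k$. Since $G$ is Lipschitz,

$$\|\delta_l^{-1}-\bar\delta_l^{-1}\|_{L^2}\le CY_l/\sqrt m+CT_l.\tag{6}$$

Considering the cases $\delta_l\le2s_l$ and $\delta_l>2s_l$ separately gives

$$|\delta_l-\bar\delta_l|\le2s_l\bar\delta_l\,|\delta_l^{-1}-\bar\delta_l^{-1}|+2(\delta_l-s_l)_+ .$$

By (3), (5) and (6),

$$d_l\le\frac C{(l+1)\sqrt m}+\frac{CT_l}{(l+1)^2}.\tag{7}$$

Now $T_{l+1}=T_l+d_l$ and $\prod_l(1+C/(l+1)^2)<\infty$. Therefore $T_l\le C\log(l+2)/\sqrt m$. Substituting this into (7) proves the second claim. $\blacksquare$

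### A.4 Proof of the Eigenvalue Bound (2)

For a single factor of the kernel we use the Hadamard power argument of Oymak and Soltanolkotabi (2020). For the resulting $1/\sqrt{\log n}$ dependence, see Becchetti et al. (2026, Remark 4.7) and the reference given there.

Let $H_k=(\cos\bar\theta_k(x_i,x_j))_{i,j}$. These are correlation matrices, because $H_{k+1}=\mathbb E|Z||Z|^\top$ for $Z\sim N(0,H_k)$. By (3), their off-diagonal entries have absolute value at most $1-\gamma_k^2/2$, where $\gamma_k=c/(\gamma^{-1}+k)$. Thus the Hadamard power $H_k^{\circ j}$ is at least $I/2$ whenever $j\ge2\log(2n)/\gamma_k^2$, by diagonal dominance.

The matrix $Q_k=(1-2\bar\theta_k(x_i,x_j)/\pi)_{i,j}$ is obtained by applying $\frac2\pi\arcsin$ to the entries of $H_k$. The Taylor coefficients of this function are nonnegative, and are at least $cj^{-3/2}$ for odd $j$. Hence $Q_k\succeq\lambda_kI$, where $\lambda_k=c\gamma_k/\sqrt{\log(2n)}\le1/2$.

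Write $Q_k=\lambda_kI+(1-\lambda_k)R_k$, with $R_k$ a correlation matrix. The Schur product theorem gives

$$H_l\circ Q_l\circ\cdots\circ Q_{L-1}\succeq\Big(1-\prod_{k=l}^{L-1}(1-\lambda_k)\Big)I .$$

For $l\le L/2$, we have $\sum_{k=l}^{L-1}\lambda_k\ge L\lambda_L/2\ge c\min\{1,L\gamma\}/\sqrt{\log(2n)}$. Averaging over $l$ proves (2). $\blacksquare$

### A.5 Perturbation: Proof of Lemma 4.3

Because of the term $C/m$ in the probability, we may assume that $m$ exceeds an absolute constant. In this section $W_l$ denotes the initial weights, and tildes denote quantities computed at $W_l+\Delta_l$, where $\Delta_l=w_l/\sqrt{mL^3}$. Put

$$\tau=m^{-1/5},\qquad \rho=\frac R{L\sqrt m}\le\frac\tau8 .$$

For any set $\mathcal I$ of layers, Cauchy–Schwarz gives

$$\sum_{l\in \mathcal I}\|\Delta_l\|\le\rho\sqrt{|\mathcal I|/L}.\tag{8}$$

Hence $\|\tilde h_l\|\le e^\rho\le2$. The initial layers are nonexpansive, so $\|\tilde h_l-h_l\|\le\|\tilde z_l-z_l\|\le2\rho$.

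Call neuron $(l,j)$ *flipped* if $\tilde z_{l,j}$ and $z_{l,j}$ have different signs. As in Allen-Zhu et al. (2019), we sort neurons by the size of their initial preactivations:

$$F=\{(l,j):|z_{l,j}|\le2\rho\},\qquad F_0=\{(l,j):|z_{l,j}|\le4\tau\rho\}.$$

Every flipped neuron lies in $F$. The vectors $z_l$ are independent uniform unit vectors, so (S1) gives $\mathbb E|F|\le2Rm$ and $\mathbb E|F_0|\le4\tau Rm$. With probability at least $1-q-C/m$,

$$|F|\le m^3,\qquad |F_0|\le4Rm^{4/5}/q.\tag{9}$$

**Part 1: few flips occur outside $F_0$.** Condition on $z_1,\dots,z_L$ satisfying (9). The $W_l$ remain independent, and $W_l$ is uniform among the orthogonal matrices that send $h_{l-1}$ to $z_l$.

Partition the layers into at most $J=\lceil\tau^{-2}\rceil$ intervals of length at most $\lceil L/J\rceil$. Apart from its first layer, each interval has at most $\tau^2L$ layers. Fix a $\tau\rho$-net $\mathcal U$ of the ball of radius $2\rho$ in $\mathbb R^m$, with $|\mathcal U|\le(5/\tau)^m$.

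Consider an interval with first layer $k$, and let $u\in\mathcal U$. Start from $h_k^u=h_k+u$ and run the remaining layers of the interval with their initial weights. This produces vectors $z_l^u,h_l^u$ with $\|h_l^u-h_l\|\le2\rho$. Call a neuron $(l,j)\in F$ of these layers *$u$-bad* if $|z^u_{l,j}-z_{l,j}|>\tau\rho$.

Condition also on $W_1,\dots,W_{l-1}$, and write

$$h_{l-1}^u-h_{l-1}=a_1h_{l-1}+a_2\nu,\qquad |a_1|,|a_2|\le2\rho,$$

where $\nu\perp h_{l-1}$ is a unit vector. If $(l,j)$ is $u$-bad, then $2\rho|(W_l\nu)_j|>\tau\rho-4\rho^2$, and so $|(W_l\nu)_j|>\tau/4$.

The vector $W_l\nu$ is uniform on the unit sphere of $z_l^\perp$. If $r$ prescribed coordinates all exceed $\tau/4$ in absolute value, its inner product with one of $2^r$ fixed unit vectors exceeds $\tau\sqrt r/4$. By (S2), this has probability at most $(2e^{-m\tau^2/64})^r$. By successive conditioning, the same bound holds for $r$ prescribed neurons spread over several layers.

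Take $r=\lceil128\tau^{-2}\log m\rceil$. For large $m$, the probability that some interval has $r$ $u$-bad neurons for some $u\in\mathcal U$ is at most

$$J\,(5/\tau)^m\big(2m^3e^{-m\tau^2/64}\big)^r\le J\,(5/\tau)^mm^{-m}\le1/m .$$

Exclude this event, and take any $w$ with $\|w\|\le R$. For each interval choose $u\in\mathcal U$ within $\tau\rho$ of $\tilde h_k-h_k$. By (8) and nonexpansiveness, $\|\tilde z_l-z_l^u\|\le3\tau\rho$ on the remaining layers of the interval.

A flipped neuron outside $F_0$ satisfies $|\tilde z_{l,j}-z_{l,j}|>4\tau\rho$. On the remaining layers it is therefore $u$-bad. The first layer has at most $\tau^{-2}$ such neurons, because $\|\tilde z_k-z_k\|\le2\rho$. Thus, for every such $w$, all flipped neurons lie in $F_0\cup T$ for some $T\subset F$ with

$$|T|\le s:=J(r+J)\le Cm^{4/5}\log m .$$

**Part 2: the flips act on a small subspace.** Let $P_k$ project onto the flipped coordinates of layer $k$, so that $\tilde S_k=S_k(I-2P_k)$. Define $\hat B_l=\tilde S_LW_L\cdots W_{l+1}\tilde S_l$, with the new signs and the initial weights. Then

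$$\|\tilde B_l-\hat B_l\|\le\prod_k(1+\|\Delta_k\|)-1\le2\rho .$$

Downward induction on $l$ gives

$$\hat B_l=O_lB_l,\qquad O_l=(I-2B_LP_LB_L^\top)\cdots(I-2B_lP_lB_l^\top).$$

The orthogonal matrix $O_l$ is the identity on the orthogonal complement of

$$E_T=\operatorname{span}\{B_ke_j:(k,j)\in F_0\cup T\}.$$

If $\Pi_T$ is the projection onto $E_T$, then for all $l$,

$$\|\tilde b_l-b_l\|\le2\rho\|v\|+2\|\Pi_Tv\| .$$

The vector $v$ is independent of the initial weights. For fixed $T$, Gaussian concentration gives $\|\Pi_Tv\|\le\sqrt{|F_0|+s}+\sqrt{10s\log m}$, except with probability $m^{-5s}$. There are at most $m^{4s}$ choices of $T$. Thus, except with probability $C/m$, we have $\|v\|\le2\sqrt m$ and

$$\max_T\|\Pi_Tv\|\le C\big(\sqrt{R/q}+\log m\big)m^{2/5}.$$

The lemma follows from

$$\|\varphi(x;w)-\varphi(x;0)\|\le m^{-1/2}\max_l\big(2\|\tilde b_l-b_l\|+2\rho\|v\|\big).\qquad\blacksquare$$

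### A.6 Conclusion of the Proof of Theorem 3.2

The remaining argument is the usual one for lazy training (Chizat et al., 2019). Let $r_t$ and $\bar r_t$ be the residual vectors of $f_t$ and $\bar f_t$ on the training set. Put $M=n/(\lambda p)$, and note that $\lambda\le1$.

For either offset, Lemma 4.2 gives $\mathbb Ef_0(x_i)^2\le\max_jL^2\,\mathbb E\|h_L(x_i)-h_L(x_j)\|^2\le C$. Hence $\|r_0\|\le C_1\sqrt{n/p}$ with probability at least $1-p/4$, for an absolute $C_1\ge1$. Set $R=6C_1n/(\lambda\sqrt p)$ and $q=p/(4(n+1))$.

If $C_0$ is large, then $\varepsilon\le1$ implies $R\le m^{3/10}/8$ and $C(n+1)/m\le p/4$. Apply Lemma 4.3 to the $n+1$ inputs $x,x_1,\dots,x_n$. Apply Theorem 3.1 and Chebyshev's inequality to their pairs. With probability at least $1-p$, the bound on $r_0$ holds and, for all these inputs $x',x''$,

$$\|\varphi(x';0)\|\le2,\quad \sup_{\|w\|\le R}\|\varphi(x';w)-\varphi(x';0)\|\le\varepsilon_1,\quad |K_{m,L}(x',x'')-\bar K_L(x',x'')|\le\varepsilon_1,$$

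where $\varepsilon_1=CMm^{-1/10}\log m$. For large $C_0$, we also have $6n\varepsilon_1\le\lambda/2$.

Any segment in the parameter ball splits into finitely many intervals on which all signs are constant. On each interval, $f$ is a polynomial whose derivative along the segment is given by $\varphi$. Integrating shows that the increment of $f(x')$ from $w$ to $w'$ differs from $\langle\varphi(x';0),w'-w\rangle$ by at most $\varepsilon_1\|w'-w\|$.

Suppose that $\|w_s\|\le R$ and $\|r_s\|\le(1-\eta\lambda/2)^s\|r_0\|$ for all $s\le t$. Each step has length at most $3\eta\sqrt n\|r_s\|$, so $\|w_{t+1}\|\le6\sqrt n\|r_0\|/\lambda\le R$. Consequently,

$$f_{t+1}(x')-f_t(x')=-\eta\sum_i\bar K_L(x',x_i)r_{t,i}+e_t(x'),\qquad |e_t(x')|\le6\varepsilon_1\eta\sqrt n\,\|r_t\|.\tag{10}$$

The spectrum of $(\bar K_L(x_i,x_j))$ lies in $[\lambda,n]$. Therefore

$$\|r_{t+1}\|\le(1-\eta\lambda+6\eta n\varepsilon_1)\|r_t\|\le(1-\eta\lambda/2)\|r_t\| .$$

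This closes the induction and proves the loss bound. It also gives $\eta\sum_t\|r_t\|\le2\|r_0\|/\lambda$.

Subtracting (1) from (10) gives

$$\|r_{t+1}-\bar r_{t+1}\|\le(1-\eta\lambda)\|r_t-\bar r_t\|+6\eta n\varepsilon_1\|r_t\|,$$

and hence $\eta\sum_t\|r_t-\bar r_t\|\le12n\varepsilon_1\|r_0\|/\lambda^2$. Finally, sum the difference of (10) and (1) at $x$, and use $|\bar K_L|\le1$:

$$\sup_t|f_t(x)-\bar f_t(x)|\le\frac{24n^{3/2}\varepsilon_1\|r_0\|}{\lambda^2}\le CM^2\varepsilon_1\le\varepsilon.\qquad\blacksquare$$

### A.7 Proof of Corollary 3.3

Since $G(\delta)=a+O(\delta)$, (3) gives

$$\bar\delta_k^{-1}=\delta_0^{-1}+ak+O(\log(k+2)),$$

uniformly in $\delta_0\in(0,\sqrt2]$. For fixed $\delta_0$, it follows that $L\bar\delta_L\to1/a=3\pi/2$.

Fix $s\in(0,1)$. Uniformly for $k\ge sL$, we have $2\bar\theta_k/\pi=(3+o(1))\,a/(\delta_0^{-1}+ak)$. The summand of $\bar K_L$ with $l=\lfloor sL\rfloor$ therefore tends to $((1+us)/(1+u))^3$, read as $s^3$ when $u=\infty$. Integrating over $s$ by dominated convergence and applying Theorem 3.1 proves (a).

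For (b) with the output bias, the initial values are jointly Gaussian and centered, given the weights. Their covariances are fixed linear combinations of the quantities $L^2\delta_L^2$ for pairs of distinct inputs. Each of these tends to $9\pi^2/4$ in probability, which gives the stated initial law. For the other offset, $f_0=0$.

By (1), $\bar f_t(x)$ is a continuous function of the initial values and the kernel entries, so it has the stated limit. By (2), $\lambda$ is bounded below uniformly in $L$. Theorem 3.2 then gives $f_t(x)-\bar f_t(x)\to0$ in probability. $\blacksquare$

### A.8 Proof of Theorem 3.4

If $\alpha=0$, a layer with nonzero input has only negative preactivations with probability $2^{-m}$. In that case the entire gradient vanishes. Hence $K_{m,L}(x,x)=0$ with probability tending to one.

Now let $\alpha\ne0$. As in Kogler et al. (2026), the logarithm of the norm is a random walk. Indeed, homogeneity and rotation invariance make the variables $X_l=\log(\|h_l\|/\|h_{l-1}\|)$ independent copies of

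$$\log\|We_1\|+\log\|\sigma_\alpha(\omega)\|,$$

where $\omega$ is a uniform unit vector independent of $W$. Their variance is finite, and vanishes only if both terms are constant. The second is constant only if $|\alpha|=1$. If the first is constant, right invariance makes $\|Wu\|$ equal to that constant for all unit $u$, almost surely. Then $W$ is a constant multiple of a Haar matrix. So $\operatorname{Var}X_l>0$ under the hypothesis.

Let $D(z)=\operatorname{diag}(\sigma'_\alpha(z))$ and $J_l=D(z_L)W_L\cdots D(z_{l+1})W_{l+1}$, so that $h_L=J_lh_l$. We compare $\|J_l\|$ with $\|h_L\|/\|h_l\|$ using the sign symmetrization of Hanin and Nica (2020b).

Fix $y\ne0$, and let $O$ be an independent Haar matrix. Replace $W$ by $\Sigma W$, for an independent uniform diagonal sign matrix $\Sigma$, and absorb $\Sigma$ into $O$. This shows that $OD(Wy)W$ has the law of $OD(\epsilon)W$, where $\epsilon$ is an independent uniform sign vector. That law is right invariant and does not depend on $y$.

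Inserting independent Haar matrices between consecutive layers preserves the law of the network. By successive conditioning, $J_l$ is therefore distributed, up to an orthogonal factor on the left, as a product of independent matrices with this law. For $l<L$, a top right singular vector of $J_l$ can thus be taken uniform given $h_l$. By (S1) and a union bound, with probability at least $1-\sqrt m/L$,

$$\|J_l\|\le L^2\|h_L\|/\|h_l\|\qquad(1\le l\le L).$$

We have $K_{m,L}(x,x)=\frac1{mL}\sum_l\|h_{l-1}\|^2\|b_l\|^2$, where $b_l=D(z_l)J_l^\top v$. Also $\langle b_1,z_1\rangle=\langle v,h_L\rangle$. On the above event,

$$\frac{\langle v,h_L\rangle^2}{mL\|z_1\|^2}\le K_{m,L}(x,x)\le\max\{1,\alpha^2\}\frac{\|v\|^2}m\,L^4e^{2\max_l|X_l|}\,\|h_L\|^2 .$$

Here $\langle v,h_L\rangle/\|h_L\|$ is standard Gaussian, and finite variance implies $\max_l|X_l|=o_{\mathbb P}(\sqrt L)$. Consequently,

$$\log K_{m,L}(x,x)=2\sum_{l=1}^LX_l+o_{\mathbb P}(\sqrt L).$$

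By the central limit theorem, the probability that this lies in any prescribed interval of length $\log4$ tends to zero. $\blacksquare$
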